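# How Stable Can Three-Way Competitive Diffusion Be? A Sharp Logarithmic Threshold for Averaging ChoiceGAPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serra, Spezzano and Subrahmanian showed that vertex independent ChoiceGAPs with two choices always have a strong equilibrium, and that those with three need not. We determine how much of the guarantee survives for their averaging diffusion model on directed networks. A state is an $\alpha$-strong equilibrium if no vertex has an alternative worth more than $\alpha$ times its choice. Suppose that all parties share one unweighted network with $n$ vertices and in-degree at most a fixed $d\ge2$, and that only vertices of in-degree zero have initial utilities. Put $b=d/(d-1)$. We construct three-party programs with no $\alpha$-strong equilibrium for $\alpha=\log_b n-O(\log\log n)$. This is optimal up to the lower-order term: for any number of parties, a $(\log_b n+d)$-strong equilibrium exists and can be found in polynomial time. Achieving $(1-\varepsilon)\log_b n$ is NP-hard, even when an exact equilibrium is promised. We also show that both assumptions are needed. Up to a logarithmic factor, the threshold becomes $\sqrt n$ if every vertex may have initial utilities, and $n$ if each party has its own edges.

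## 1. Introduction

Competitions in social networks often have more than two sides. Voters choose among several parties and consumers among several brands. People also tend to stay with a choice until an alternative is clearly better. It is therefore natural to ask how much reluctance to switch is needed before a competition has a stable outcome.

The ChoiceGAP framework of Serra, Spezzano and Subrahmanian [2014] is a good setting for this question. Each vertex computes a utility for every party, selects one party, and passes on only the selected utility. Those authors prove that their vertex independent choice (VIC) programs have a strong equilibrium when there are two parties, and that existence is NP-hard to decide for three. Their experiments concern an election with three alliances, which they study through two-way contests.

In this paper, we ask whether the two-party guarantee extends approximately to more parties. For unrestricted rules it does not. After shrinking the facts and thresholds in their three-party counterexample, every state leaves some vertex with an arbitrarily large gain. That example, however, uses rules that turn a tiny utility into a large one. We study the first diffusion model of their experiments, in which a vertex takes the *average* of what its neighbors pass on. No single rule of this model amplifies anything. We show that a large network can nevertheless amplify, by a factor logarithmic in its size.

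After an example in Section 2, we define three classes of averaging programs in Section 3. Section 4 gives an algorithm for approximate equilibria. Section 5 contains the main construction, which shows that the algorithm is asymptotically optimal on the smallest class, including the leading constant. Section 6 shows that the same threshold is computational, and Section 7 treats the two larger classes. For fixed in-degree $d\ge2$ and at least three parties, the results are as follows.

| Averaging programs on directed networks | Factor that can be unattainable | Factor attained in polynomial time |
|---|---|---|
| One network, initial utilities only at in-degree zero | $\log_b n-O(\log\log n)$ | $\log_b n+d$ |
| One network, initial utilities anywhere | $\Omega(\sqrt n/\log n)$ | $O(\sqrt n)$ |
| One network per party | $\Omega(n/\log n)$ | $n$ |

The closest earlier bounds that we know are for social coordination games, where utility depends only on the neighbors' choices. There a constant factor always suffices [Anshelevich and Sekar 2014]. Our results show that no constant suffices once utilities themselves diffuse.

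## 2. A Small Motivating Example

Suppose that voters switch only for a gain of more than a factor $9$. Let $w_0,w_1,\dots,w_{20}$ be voters. For $l\ge1$, voter $w_l$ listens to $w_{l-1}$ and to a committed Red supporter whose utility is $2^{-l}\lambda/5$.

If $w_0$ supports Blue with utility $\lambda$, then by induction $w_l$ has Blue utility $2^{-l}\lambda$ and Red utility $2^{-l}\lambda/10$. The whole chain must choose Blue, and it passes on no Red utility.

If $w_0$ has no opinion, the Red contributions add up, and $w_l$ has Red utility $l\,2^{-l}\lambda/10$. At $w_{20}$ this is *twice* the Blue utility of the first case.

Thus a Blue signal controls a stronger Red signal, although each voter responds only to a tenfold advantage. The drawback is that both signals have shrunk by $2^{-20}$. Section 5 recovers this loss by connecting exponentially many chains. Section 4 shows that the exponential cost cannot be avoided.

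## 3. Averaging ChoiceGAPs

### 3.1 Syntax

Let $V$ be a set of $n\ge2$ vertices and let $1,\dots,m$ be the parties. For each vertex $v$ and party $i$ we are given a set $N_i(v)\subseteq V\setminus\{v\}$ of *neighbors* to which $v$ listens, and a rational *prior* $s_i(v)\in[0,1]$.

**Definition 3.1 (Averaging program).** An averaging program consists of the rules

$$p_i^U(v):s_i(v)\leftarrow$$

$$p_i^U(v):\frac1{|N_i(v)|}\sum_{w\in N_i(v)}\mu_w\ \leftarrow\bigwedge_{w\in N_i(v)}p_i^D(w):\mu_w\qquad(N_i(v)\ne\emptyset)$$

and the vertex choice rule $p_1^D(X),\dots,p_m^D(X)\hookleftarrow p_1^U(X),\dots,p_m^U(X)$. Its *degree* is $\max_{i,v}|N_i(v)|$.

The program is *shared* if $N_i(v)=N(v)$ does not depend on $i$. It is *seeded* if it is shared and only vertices without neighbors have nonzero priors. □

Every averaging program is a linear VIC$_m$ program. Throughout, $d\ge2$ is a bound on the degree, $b=d/(d-1)$, and $q=1/b=1-1/d$. Note that $1/d\le\ln b\le2/d$ and $b^d\le4$.

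### 3.2 Semantics

We use the description of equilibria by states given by Serra et al. For $A\subseteq V$, let $f_i^A$ be the least nonnegative solution of

$$f(v)=\max\Big\{s_i(v),\ \frac1{|N_i(v)|}\sum_{w\in N_i(v)\cap A}f(w)\Big\}\qquad(v\in V),\tag{1}$$

where the average is $0$ if $N_i(v)=\emptyset$. This is the utility of party $i$ when its supporters are exactly $A$.

A *state* is a map $S:V\to\{1,\dots,m\}$. The minimal model of the induced program assigns to $p_i^U(v)$ the utility $u_i(v)=f_i^{S^{-1}(i)}(v)$. It assigns to $p_i^D(v)$ the number $x_i(v)$, which equals $u_i(v)$ if $S(v)=i$ and $0$ otherwise. We call $u_{S(v)}(v)$ the *value* of $v$.

**Definition 3.2 (Approximate equilibria).** Let $\alpha\ge1$. A state $S$ is an *$\alpha$-strong equilibrium* if

$$u_j(v)\le\alpha\,u_{S(v)}(v)\quad\text{for all }v\text{ and }j.$$

It is an *$\alpha$-Nash equilibrium* if the same holds with $f_j^{S^{-1}(j)\cup\{v\}}(v)$, the utility after actually switching, in place of $u_j(v)$. □

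For $\alpha=1$ these are the notions of Serra et al. As in their paper, "strong" does not refer to coalitions. Since $f_j^A$ grows with $A$, every $\alpha$-Nash equilibrium is $\alpha$-strong. Our upper bounds produce Nash equilibria and our lower bounds exclude strong ones, so all the thresholds apply to both notions.

## 4. Algorithm to Find an Approximate Equilibrium

The algorithm maintains disjoint sets $A_1,\dots,A_m$ of vertices whose choices are final, and the set $U$ of remaining vertices. It looks for a group that will be content with one party whatever the other remaining vertices do.

**Definition 4.1 (Safe set).** A nonempty set $W\subseteq U$ is *safe for $i$* if every $v\in W$ satisfies

$$f_j^{A_j\cup(U\setminus W)\cup\{v\}}(v)\le\alpha\,f_i^{A_i\cup W}(v)\qquad\text{for all }j\ne i.\tag{2}$$

□

**Algorithm 1.** Start with $U=V$ and all $A_i$ empty. While $U\ne\emptyset$:

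1. For each party $i$, start with $W=U$ and delete vertices violating (2), one at a time, until no violation remains. Call the result $W_i$.
2. If every $W_i$ is empty, fail. Otherwise move one nonempty $W_i$ from $U$ to $A_i$.

Return the state in which each $A_i$ chooses $i$.

The next result says when the algorithm cannot fail. All proofs are in the appendices.

**Theorem 4.2 (Upper bounds).** *For any number of parties, Algorithm 1 returns an $\alpha$-Nash equilibrium in each of the following cases:*

1. *the program is seeded, has degree at most $d$, and $\alpha\ge\log_b n+d$;*
2. *the program is shared, has degree at most $d$, and $\alpha\ge\log_b n+d+1+\sqrt{nd}$;*
3. *the program is any averaging program and $\alpha\ge n$.*

*In each case such an equilibrium can be computed in polynomial time.*

For the first case, we follow the deletions made for the party with the largest attainable utility. Each deletion weakens that party and may cause further deletions. However, a rival's utility is diluted whenever it passes a vertex that also listens to the first party. An entropy inequality shows that the whole cascade amplifies the rivals' effect by a factor of at most $\log_b n$.

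## 5. Seeded Programs without Approximate Equilibria

We now state the main result.

**Theorem 5.1 (Lower bound).** *For all integers $\alpha\ge d\ge2$, there is a seeded three-party program of degree at most $d$ with*

$$O\big(b^{\alpha}\,d^2\,(\alpha/d)^5\log\alpha\big)$$

*vertices and no $\alpha$-strong equilibrium. The implied constant is absolute.*

Fix $m\ge3$. Let $\tau(n,d)$ be the infimum of those $\alpha$ for which every seeded $m$-party program with at most $n$ vertices and degree at most $d$ has an $\alpha$-strong equilibrium.

**Corollary 5.2 (The threshold).** *For every $c>0$, all sufficiently large $n$, and $2\le d\le n^{1/2-c}$,*

$$\Big\lfloor\log_b\frac{n}{d^2\ln^7n}\Big\rfloor\ \le\ \tau(n,d)\ \le\ \log_b n+d.$$

*In particular, $\tau(n,d)=\Theta(d\log n)$ in this range, and $\tau(n,2)=(1+o(1))\log_2n$.*

In the rest of this section we put

$$a=\alpha+1,\qquad\delta=d/a<1,\qquad\gamma=\delta/32.$$

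A vertex is *firm* if its value is at least $\gamma$. The lemmas below hold in every $\alpha$-strong equilibrium of any program that contains the gadget in question.

### 5.1 Building blocks

The vertex $\mathrm{Seed}(i,s)$ has no neighbors and has prior $s$ for party $i$ only. The vertex $\mathrm{Null}$ has no neighbors and zero priors. Two blocks form weighted averages of existing vertices $u$ and $v$.

- $\mathrm{Blend}_\beta(u,v)$, for $u\ne v$ and $\beta=2^{-p}$ with $p\ge1$, is the last of $p$ new vertices $y_1,\dots,y_p$, where $y_0=u$ and $N(y_l)=\{y_{l-1},v\}$. Its weights are $\beta$ on $u$ and $1-\beta$ on $v$. We write $\beta u$ for $\mathrm{Blend}_\beta(u,\mathrm{Null})$.
- $\mathrm{Mix}(u,v)$ listens to $v$ and to $d-1$ new vertices, each of which listens only to $u$. Its weights are $q$ on $u$ and $1/d$ on $v$.

### 5.2 The amplifier

Let $t$ be an input vertex, $j$ a party, and $0<\lambda\le\delta/16$. Let $\beta$ be the power of two in $(\delta^2/16,\delta^2/8]$, and put

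$$L=a+7d,\qquad s=\delta\lambda/\beta<1,\qquad R=\lceil2b^L/\delta\rceil.$$

Start with $o_0=\mathrm{Null}$. For each $r=1,\dots,R$, build a new stage

$$z_0=\mathrm{Blend}_\beta(\mathrm{Seed}(j,s),o_{r-1}),\qquad w_0=t,$$

$$z_l=\mathrm{Mix}(z_{l-1},o_{r-1}),\qquad w_l=\mathrm{Mix}(w_{l-1},z_l)\qquad(1\le l\le L),$$

and set $o_r=w_L$. The output is $\mathrm{Amp}_j(t,\lambda)=o_R$.

Each stage is a chain as in Section 2, whose side inputs $z_l$ now also relay the output of the preceding stage.

**Lemma 5.3 (Amplifier).** *Let $o=\mathrm{Amp}_j(t,\lambda)$.*

1. *If $x_i(t)\ge\lambda$ for some $i\ne j$, then $o$ chooses $i$.*
2. *If $t$ chooses $j$, then $x_j(o)\ge(1+\delta)\lambda$.*

### 5.3 The restorer

Two sequences of amplifiers can drive each other. Given parties $j\ne k$ and $0<\mu\le\delta/16$, put $\lambda_r=\mu(1+\delta)^r$ and $t_j^0=t_k^0=t$, and define

$$t_j^{r+1}=\mathrm{Amp}_j(t_k^r,\lambda_r),\qquad t_k^{r+1}=\mathrm{Amp}_k(t_j^r,\lambda_r).$$

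Stop at the first $r$ with $\lambda_r>\delta/16$. The output is $\mathrm{Res}_{j,k}(t,\mu)=\mathrm{Blend}_{1/2}(t_j^r,t_k^r)$.

**Lemma 5.4 (Restorer).** *If $t$ chooses $j$ or $k$ with value at least $\mu$, then $\mathrm{Res}_{j,k}(t,\mu)$ is firm and chooses the same party as $t$.*

### 5.4 The filter

The next gadget weakens all parties, but weakens party $j$ much less than the others. Let $\eta$ be the power of two in $(\delta\gamma/4,\delta\gamma/2]$. Let $K$ be the least integer with $\gamma(1+\eta/d)^K\ge2a^2$. Then

$$2a^2q^K\le\gamma(q+\eta/d)^K\le\gamma.\tag{3}$$

Put $X_0=t$ and $Y_0=\mathrm{Seed}(j,1)$, and define

$$X_{r+1}=\mathrm{Mix}(X_r,\eta Y_r),\qquad Y_{r+1}=\mathrm{Mix}(Y_r,\eta X_r).$$

The output is $\mathrm{Fil}_j(t)=X_K$.

**Lemma 5.5 (Filter).** *Let $o=\mathrm{Fil}_j(t)$.*

1. *For any input, $x_i(o)\le q^K$ for all $i\ne j$.*
2. *If $t$ is firm and does not choose $j$, then $x_j(o)=0$.*
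3. *If $t$ is firm and chooses $j$, then $x_j(o)\ge2a^2q^K$.*

### 5.5 Gates

For parties $j\ne k$ and inputs $t,t'$, build two separate filters and put

$$Z=\mathrm{Blend}_{1/2}(\mathrm{Fil}_j(t),\mathrm{Fil}_j(t')),\qquad D=\mathrm{Blend}_{1/2}(Z,\mathrm{Seed}(k,aq^K)).$$

The output is $G_{j,k}(t,t')=\mathrm{Res}_{j,k}(D,q^K/2)$. The parameters are admissible by (3). We abbreviate $G_{j,k}(t,t)$ to $G_{j,k}(t)$.

**Lemma 5.6 (Gate).** *For any inputs, $G_{j,k}(t,t')$ is firm and chooses $j$ or $k$. If both inputs are firm, it chooses $j$ exactly when at least one input does. The gate has $O(b^\alpha d^2\delta^{-5}\log a)$ vertices.*

The first assertion is what prevents a cycle of gates from settling at weak intermediate utilities. The program of Theorem 5.1 is the gadget

$$\mathrm{NOT}(t)=G_{2,1}(G_{3,2}(G_{1,3}(t)))$$

with its output used as its own input.

## 6. Complexity of Approximate Equilibria

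One might hope to beat Algorithm 1 on programs that do have good equilibria. The following result rules this out unless P = NP.

**Theorem 6.1 (Hardness below the threshold).** *Fix $d\ge2$ and $0<\varepsilon<1$. For seeded three-party programs with $n$ vertices and degree at most $d$, it is NP-hard to distinguish those with an exact strong equilibrium from those with no $((1-\varepsilon)\log_b n)$-strong equilibrium.*

A proposed state can be checked in polynomial time. Hence finding a $((1-\varepsilon)\log_b n)$-strong equilibrium is NP-hard even under the promise that an exact one exists.

## 7. Programs That Are Not Seeded

The logarithmic upper bound relies on a rival's utility being diluted as it advances. A rival can avoid dilution if it has priors inside the network, or edges of its own. In these cases, parts 2 and 3 of Theorem 4.2 are optimal at fixed degree up to a logarithmic factor.

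**Theorem 7.1 (Polynomial lower bounds).** *For every integer $\alpha\ge2$, there are three-party averaging programs of degree $2$ with no $\alpha$-strong equilibrium of each of the following kinds:*

1. *a shared program with $O(\alpha^2\log^2\alpha)$ vertices;*
2. *a program with party-specific edges and $O(\alpha\log\alpha)$ vertices, in which only vertices without neighbors have nonzero priors.*

## 8. Related Work

Serra et al. [2014] introduced ChoiceGAPs, building on the annotated programs of Kifer and Subrahmanian [1992]. The exact equilibrium notions and the averaging rule used here come from their paper. Their nonexistence example uses threshold rules, and they do not consider approximate equilibria.

Anshelevich and Sekar [2014] study coordination games with asymmetric relationships. They prove that $\sqrt2$ is the best guaranteed factor for three strategies, and that the golden ratio suffices for any number. In those games, a player is affected by what its neighbors choose but not by how satisfied they are. In contrast, our utilities are least fixpoints over the whole network, and the best factor grows with the network even at degree two.

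Apt and Simon [2013] and Apt, Simon and Wojtczak [2016] prove that existence of exact equilibria is NP-complete in related games on directed graphs. A cycle of three conflicting choices appears in all of these equilibrium papers. We borrow that pattern, and the standard reduction in which a solution to a hard problem disables the cycle. Our contribution is to realize it by unweighted averaging, with the largest possible margin.

Several of our tools have classical antecedents. Restoring a signal after each gate goes back to von Neumann [1956]. The deletion step of Algorithm 1 resembles the computation of cores [Seidman 1983]. The use of $y\ln(1/y)$ along a martingale is familiar from Doob's $L\log L$ inequality [Doob 1953].

## 9. Conclusion

We have determined how far the two-party existence theorem for ChoiceGAPs extends to more parties under averaging on directed networks of bounded degree. For seeded programs the best factor is $(1+o(1))\log_b n$, both for existence and, unless P = NP, for efficient computation. Priors inside the network raise the existence threshold to about $\sqrt n$, and party-specific edges raise it to about $n$.

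Some questions remain. We have not determined the threshold for seeded programs of unrestricted degree, and Theorem 7.1 leaves logarithmic gaps. Our lower bounds also use directed edges, which the ChoiceGAP framework allows. They make no claim about undirected networks such as the Facebook graph in the experiments of Serra et al.

## Appendix A. Proof of Theorem 4.2

### A.1 Comparison principles

Let $F_i^A$ be the operator on the right of (1). It is monotone and continuous, so $f_i^A$ is the limit of its iterates from $0$. Hence $f_i^A$ grows with $A$, and it lies below every $g\ge0$ with $F_i^A(g)\le g$. In particular, it can be computed by a linear program. We need two further consequences.

**(C1)** *If $g\ge0$ equals $f_i^A$ outside a set $T$, and $F_i^A(g)\le g$ on $T$, then $f_i^A\le g$.*

Indeed, $g'=\min(g,f_i^A)$ satisfies $F_i^A(g')\le g'$ everywhere.

**(C2)** *If $A'\subseteq A$, $c\ge0$, and $f_i^A\le c$ on $A\setminus A'$, then $f_i^A\le f_i^{A'}+c$.*

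Indeed, $g=\min(f_i^A,f_i^{A'}+c)$ satisfies both $F_i^A(g)\le f_i^A$ and $F_i^A(g)\le F_i^{A'}(f_i^{A'})+c$. So $F_i^A(g)\le g$.

### A.2 Correctness and part 3

Suppose that $W$ is added to $A_i$. The final supporters of $i$ include $A_i\cup W$, and those of $j\ne i$ lie in $A_j\cup(U\setminus W)$. By (2) and monotonicity, a returned state is an $\alpha$-Nash equilibrium.

If $W'$ is safe for $i$, then every $v\in W'$ satisfies (2) for every $W\supseteq W'$. So no vertex of $W'$ is ever deleted. Failure therefore means that no party has a safe set.

Assume that the algorithm fails, and put

$$\theta=\max_i\max_{v\in U}f_i^{A_i\cup U}(v).$$

Rename the parties so that party $1$ attains the maximum, and let $h=f_1^{A_1\cup U}$. The left side of (2) is always at most $\theta$. Since no singleton is safe,

$$f_i^{A_i}(v)<\theta/\alpha\qquad\text{for all }i\text{ and all }v\in U.\tag{4}$$

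In particular, $\theta>0$.

Sort the values of $h$ on $U$ in decreasing order and append $0$. Two consecutive entries differ by at least $\theta/n$. Let $W$ consist of the vertices before this gap. By (C2), $f_1^{A_1\cup W}\ge\theta/n$ on $W$. If $\alpha\ge n$, then $W$ is safe, a contradiction. This proves part 3.

### A.3 Parts 1 and 2

Now let the program be shared. A vertex without neighbors forms a safe singleton for its best party, so every vertex of $U$ has neighbors. Let $\varphi$ be the largest prior on $U$. By (4), $\varphi\le\theta/\alpha$. In a seeded program, $\varphi=0$.

**Step 1: bounding the rivals.** Put $\theta'=\theta(1+d/\alpha)$. If $w\in A_j$ is a neighbor of $v\in U$, then (4) gives $f_j^{A_j}(w)\le d\,f_j^{A_j}(v)\le d\theta/\alpha$. By (C2),

$$f_j^{A_j\cup U}(w)\le\theta'.\tag{5}$$

Let $v_1,\dots,v_{|U|}$ be the order of the deletions for party $1$. Define

$$T_k=\{v_1,\dots,v_k\},\qquad C_k=A_1\cup(U\setminus T_k),\qquad B=\bigcup_{j\ne1}A_j.$$

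These three sets partition $V$. Consider the random walk that moves to a uniformly chosen neighbor. Let $y_k(v)$ be the probability that the walk from $v$ visits a vertex outside $T_k$ and that the first such vertex lies in $B$. Thus $y_k=1$ on $B$ and $y_k=0$ on $C_k$. At each vertex of $T_k$, $y_k$ equals its average over the neighbors. Also $y_l\le y_k$ for $l\le k$.

By (5), for $j\ne1$ we may apply (C1) to the function $\theta'y_k+\varphi$ on $T_k$. This gives

$$f_j^{A_j\cup T_k}\le\theta'y_k+\varphi\quad\text{on }T_k.$$

Put $g_k=f_1^{C_{k-1}}$ and $\epsilon=\theta'/\alpha$. Since $v_l$ violated (2) when it was deleted, $g_l(v_l)\le\epsilon y_l(v_l)+\varphi/\alpha$. For $l\le k$ we have $g_k\le g_l$ and $y_l\le y_k$. Therefore

$$g_k\le\epsilon y_k+\varphi/\alpha\quad\text{on }T_k.\tag{6}$$

**Step 2: bounding the effect of one deletion.** Let $H_k$ be the least nonnegative number with $h\le\varphi+H_k$ on $T_k$, so $H_0=0$. Fix $k\ge1$, and write $H=H_{k-1}$ and $y=y_k$. By (C2),

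$$h\le g_k+\varphi+H.\tag{7}$$

Put $\kappa=\epsilon/\ln b$, $c=d\varphi/\alpha$, and $E(z)=z\ln(1/z)$ with $E(0)=0$. Define the concave function

$$\Phi(z)=\varphi+H(1-z)+\kappa E(z)\qquad(0\le z\le1).$$

We claim that

$$h(v)\le\Phi(y(v))+c\qquad(v\in T_k).\tag{8}$$

Let $g$ equal the right side of (8) on $T_k$ and equal $h$ elsewhere. Fix $v\in T_k$. Write $\operatorname{avg}$ for the average over $w\in N(v)$, and let $p$ be the fraction of these neighbors that lie in $C_k$. Using (7), $\Phi(0)=\varphi+H$ and $\Phi(1)\ge0$, we get

$$\operatorname{avg}\big[g\,\mathbf 1_{A_1\cup U}\big]\le\operatorname{avg}\Phi(y(w))+(1-p)c+\operatorname{avg}\big[g_k\mathbf 1_{C_k}\big].\tag{9}$$

If $p=0$, the right side is at most $g(v)$ by concavity.

If $p>0$, then $p\ge1/d$. Since $C_k\subseteq C_{k-1}$, the last term of (9) is at most $g_k(v)$. By (6), this is at most $\epsilon y(v)+pc$. For $p<1$, Jensen's inequality over the neighbors outside $C_k$ gives

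$$\operatorname{avg}E(y(w))\le(1-p)\,E\Big(\frac{y(v)}{1-p}\Big)=E(y(v))+y(v)\ln(1-p)\le E(y(v))-y(v)\ln b.$$

For $p=1$, the first and last expressions are both zero. Hence $\operatorname{avg}\Phi(y(w))\le\Phi(y(v))-\epsilon y(v)$, and again the right side of (9) is at most $g(v)$.

Finally, $s_1(v)\le\varphi\le g(v)$. So (C1) proves (8).

**Step 3: summing over the deletions.** The maximum of $\kappa E(z)-Hz$ is $\kappa e^{-1-H/\kappa}$. Thus (8) implies

$$H_k\le\psi(H_{k-1})+c,\qquad\text{where }\psi(H)=H+\kappa e^{-1-H/\kappa}.$$

On $[0,\infty)$ we have $0\le\psi'\le1$. For $z\ge1$, concavity gives $\ln(1+\frac1{2z})\ge\frac{\ln(3/2)}z\ge\frac1{ez}$, so $\psi(\kappa\ln z)\le\kappa\ln(z+\frac12)$. By induction,

$$H_k\le\kappa\ln(1+k/2)+kc.$$

Taking $k=|U|$ and using $1+n/2\le n$, we obtain

$$\theta\le\varphi+\frac\theta\alpha\Big(1+\frac d\alpha\Big)\log_b n+\frac{nd\varphi}\alpha.\tag{10}$$

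In part 1 we have $\varphi=0$, so (10) gives $\alpha^2\le(\alpha+d)\log_b n$. But $\log_b n\le\alpha-d$, so the right side is at most $\alpha^2-d^2$, a contradiction.

In part 2 we have $\varphi\le\theta/\alpha$, so (10) gives $\alpha^2\le\alpha+(\alpha+d)\log_b n+nd$. But

$$(\alpha+d)\log_b n\le\alpha^2-d^2-(\alpha+d)(1+\sqrt{nd})<\alpha^2-\alpha-nd,$$

again a contradiction.

For rational $\alpha$, the algorithm solves polynomially many linear programs. Both contradictions have slack at least $d^2$. So if the stated bound is irrational, we may run the algorithm with a slightly smaller rational of polynomial bit length. □

## Appendix B. Proofs for Section 5

We use three observations.

- **Forcing.** If $u_i(v)>0$ and $u_i(v)\ge a\,u_j(v)$, then $v$ does not choose $j$, since $a>\alpha$.
- **Upper bounds.** For each party $i$, the utility at the output of a block is at most the weighted sum of $x_i$ at its inputs. Equality holds for $\mathrm{Mix}$ and $\mathrm{Blend}_{1/2}$.
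- **Linearity.** Suppose that only party $i$ has positive value at the inputs and seeds of an acyclic gadget. Then every vertex of the gadget with positive utility chooses $i$, so all weighted sums are exact. In particular, $x_i(\beta u)=\beta x_i(u)$ always.

**Proof of Lemma 5.3.** For part 1, only $i$ and $j$ can have positive utility in the gadget. Consider a stage with $x_j(o_{r-1})=0$, which holds for $r=1$. Then $x_j(z_l)\le q^l\beta s=q^l\delta\lambda$. If $x_i(w_{l-1})\ge q^{l-1}\lambda$, then

$$u_i(w_l)\ge q^l\lambda,\qquad u_j(w_l)\le q^l\delta\lambda/d=q^l\lambda/a.$$

So $w_l$ chooses $i$ with value at least $q^l\lambda$. By induction on $l$, the vertex $o_r$ chooses $i$. Induction on $r$ finishes part 1.

For part 2, linearity applies. The seed has weight $q^l\beta$ in $z_l$, and $z_l$ enters $w_L$ through $w_l$ with coefficient $q^{L-l}/d$. So the seed has weight $\rho q^L$ in $w_L$, where $\rho=\beta L/d$. Since $L\le8a$, we have $\rho\le\delta$. The input $t$ has weight $q^L$, and the remaining weight falls on $o_{r-1}$. Hence

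$$x_j(o_r)\ge\rho q^Ls+\big(1-(1+\rho)q^L\big)\,x_j(o_{r-1}).$$

Solving this recurrence gives

$$x_j(o_R)\ge\frac{\rho s}{1+\rho}\big(1-(1-q^L)^R\big).$$

Now $\rho s=\lambda L/a=(1+7\delta)\lambda$, and $(1-q^L)^R\le1/(1+Rq^L)\le\delta/2$. For $\delta\le1$ we have $(1+7\delta)(1-\delta/2)\ge(1+\delta)^2$. So $x_j(o_R)\ge(1+\delta)\lambda$. □

**Proof of Lemma 5.4.** By symmetry, suppose that $t$ chooses $j$. We claim that $t_j^r$ and $t_k^r$ both choose $j$, and that $x_j(t_j^r)\ge\lambda_r$. This holds for $r=0$. In the inductive step, Lemma 5.3(1) shows that $t_k^{r+1}$ chooses $j$, and Lemma 5.3(2) gives $x_j(t_j^{r+1})\ge\lambda_{r+1}$. The output therefore chooses $j$ with value at least $\delta/32=\gamma$. □

**Proof of Lemma 5.5.** The choice of $\eta$ gives $a\eta/d=\eta/\delta\le\gamma/2\le q\gamma$.

For part 1, we show by induction that $x_j(Y_r)\ge q^r$ and that $x_i(X_r)\le q^r$ for $i\ne j$. Both hold for $r=0$. Since $Y_r$ chooses $j$, we get $u_i(X_{r+1})\le q^{r+1}$ and

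$$u_j(Y_{r+1})\ge q^{r+1}\ge a(\eta/d)q^r\ge a\,u_i(Y_{r+1}).$$

So $Y_{r+1}$ chooses $j$, which completes the induction.

For part 2, let $t$ choose $i\ne j$. Only $i$ and $j$ are present in the gadget. We show that $x_i(X_r)\ge\gamma q^r$ and $x_j(Y_r)=q^r$. Given these, $x_j(Y_{r+1})=q^{r+1}$ and

$$u_i(X_{r+1})\ge\gamma q^{r+1}\ge a(\eta/d)q^r=a\,u_j(X_{r+1}).$$

So $X_{r+1}$ chooses $i$, which completes the induction.

For part 3, linearity shows that $x_j(X_r)$ and $x_j(Y_r)$ are both at least $\gamma(q+\eta/d)^r$. Now apply (3). □

**Proof of Lemma 5.6.** By Lemma 5.5(1), $u_i(Z)\le q^K$ for $i\ne j$. Hence $u_i(D)\le q^K/2$ for $i\notin\{j,k\}$, while $u_k(D)\ge aq^K/2$. So $D$ chooses $j$ or $k$, with value at least $aq^K/(2\alpha)\ge q^K/2$. By Lemma 5.4, the output is firm and agrees with $D$.

Let both inputs be firm. If neither chooses $j$, then $u_j(D)=0$, so $D$ chooses $k$. If one chooses $j$, then $u_j(Z)\ge a^2q^K$, which forces $Z$ to choose $j$. Then $u_j(D)\ge a^2q^K/2=a\,u_k(D)$, so $D$ chooses $j$.

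It remains to count vertices.

- An amplifier has $R=O(b^\alpha/\delta)$ stages of size $O(ad)$, hence $O(b^\alpha d^2\delta^{-2})$ vertices.
- We have $K=O(d\delta^{-2}\log a)$, so a filter has $O(K(d+\log(1/\eta)))=O(d^2\delta^{-3}\log a)$ vertices.
- Since $\ln(2/q^K)=O(\delta^{-2}\log a)$, the restorer uses $O(\delta^{-3}\log a)$ amplifiers.

The total is $O(b^\alpha d^2\delta^{-5}\log a)$. □

**Proof of Theorem 5.1.** By Lemma 5.6, the outputs of all three gates in $\mathrm{NOT}(t)$ are firm, and the last one chooses $1$ or $2$. If $t$ is firm and chooses $1$, the successive outputs choose $1,2,2$. If $t$ is firm and chooses $2$, they choose $3,3,1$. Once $t$ is identified with the last output, both cases are contradictory. The size bound follows from Lemma 5.6. □

**Proof of Corollary 5.2.** The upper bound is Theorem 4.2(1). Let $\alpha$ be the stated lower bound. For large $n$ we have $d\le\alpha\le d\ln n$. Theorem 5.1 then gives a program with $O(n/\ln n)$ vertices, which is at most $n$ for large $n$. Further parties can be added with zero priors, and the proofs above are unchanged. □

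## Appendix C. Proof of Theorem 6.1

Take a Boolean formula of size $\sigma$ built from OR and NOT. By padding, we may assume that $\sigma$ is large. Put $\alpha=\lceil(2/\varepsilon)\log_b\sigma\rceil\ge d$.

Let party $1$ mean true and party $2$ mean false. Represent each variable by $\mathrm{Blend}_{1/2}(\mathrm{Seed}(1,1),\mathrm{Seed}(2,1))$. This vertex is firm and may choose either of the two parties. Represent OR by $G_{1,2}$ and negation by $\mathrm{NOT}$. Let $o$ be the output of the formula, and add the loop

$$z=\mathrm{NOT}(G_{1,2}(z,o)).$$

The program has $n=O(\sigma b^\alpha\alpha^6)$ vertices, and its priors have polynomial bit length. It can therefore be built in time polynomial in $\sigma$. Moreover, $\log_b n\le(1+\varepsilon/2)\alpha+O(\log\alpha)$, so $(1-\varepsilon)\log_b n\le\alpha$ for large $\sigma$.

Suppose that the formula is unsatisfiable. In any $\alpha$-strong equilibrium, $o$ chooses $2$, so $z$ equals its own negation. Hence there is no such equilibrium.

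Suppose that the formula is satisfiable. Let $D$ be the vertex of that name in the gate $G_{3,2}$ of the loop. Every directed cycle passes through $D$. Provisionally let $D$ choose party $2$ with value $aq^K/2$. Process the other vertices in topological order, giving each a party of maximum utility. Break ties at the variables according to a satisfying assignment.

The proofs in Appendix B use only the equations and equilibrium inequalities at a gadget's own vertices. They therefore apply to every gadget that does not contain $D$ as one of its own vertices. Thus $o$ chooses $1$. The restorer following $D$ outputs $2$, so $z$ chooses $2$. Next, $G_{1,2}(z,o)$ and the following gate $G_{1,3}$ both output $1$.

By Lemma 5.5, the neighbor $Z$ of $D$ has $x_3(Z)=0$ and $x_1(Z)\le q^K$. Party $2$ is absent from the two filters that feed $Z$, so $x_2(Z)=0$. Consequently

$$u_2(D)=aq^K/2,\qquad u_1(D)\le q^K/2,\qquad u_3(D)=0.$$

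The provisional choice and value of $D$ are therefore correct.

We have found a state and a solution of its equations (1) in which every vertex chooses a best party. Every cycle contains $D$, and $D$ listens to a seed, so every vertex has a path to a vertex without neighbors. The linear equations thus have a unique solution, which is the least one. The state is an exact strong equilibrium. □

## Appendix D. Proof of Theorem 7.1

Again let $a=\alpha+1$. In each part we construct one-input gates $G_{j,k}$ and close the cycle $G_{1,3},G_{3,2},G_{2,1}$ as in the proof of Theorem 5.1.

### D.1 Shared programs

Put $c=1/(8a)$ and $\mu=c/(2a)$. We build a gate whose output always chooses $j$ or $k$ with value at least $\mu$. If the input $t$ has value at least $\mu$, the output will choose $j$ exactly when $t$ does. Below, a prior given to a $\mathrm{Blend}$ is placed on its last vertex only.

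**Amplification.** Put $\lambda_r=(\mu c/2)(1+1/(8a^2))^r$, and let $R$ be least with $\lambda_R\ge1/4$. Let $X_0=\beta t$, where $\beta$ is the power of two in $(c/2,c]$. For $r<R$, let $\beta_r$ be the power of two in $(\lambda_r/(4a^2),\lambda_r/(2a^2)]$, and set

$$X_{r+1}=\mathrm{Blend}_{\beta_r}(\mathrm{Seed}(j,1),X_r),\quad\text{with prior }\lambda_r/(2a)\text{ for }k.$$

Induction on $r$ gives the following.

- Always $x_i(X_r)\le c$ for $i\ne j$, since all priors for $k$ are at most $c$.
- If $x_j(t)=0$, then $x_j(X_r)=0$. Indeed, $a\,u_j(X_{r+1})\le a\beta_r$, which is at most the prior for $k$.
- If $x_j(t)\ge\mu$, then $x_j(X_r)\ge\lambda_r$. Indeed, $u_j(X_{r+1})\ge\lambda_r+\beta_r(1-\lambda_r)\ge\lambda_{r+1}$, and the only competing utility is $\lambda_r/(2a)$.

**Filtering.** Let $\eta$ be the power of two in $(1/(4a),1/(2a)]$. Put $c_r=c(1-\eta)^r$, so that $a\eta c_r\le c_{r+1}$. Let $K$ be least with $c_K\le c/a$. Start with $P_0=X_R$ and $Y_0=\mathrm{Seed}(j,c)$, and set

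$$P_{r+1}=\mathrm{Blend}_\eta(Y_r,P_r),\quad\text{with prior }c_{r+1}\text{ for }k,$$

$$Y_{r+1}=\mathrm{Blend}_\eta(P_r,Y_r),\quad\text{with prior }c_{r+1}\text{ for }j.$$

Induction on $r$ gives the following.

- Always $Y_r$ chooses $j$, and $x_i(P_r)\le c_r$ for $i\ne j$. Indeed, $u_i(Y_{r+1})\le\eta c_r\le c_{r+1}/a$ and $u_i(P_{r+1})\le c_{r+1}$.
- If $x_j(t)=0$, then $x_j(P_r)=0$ and $x_j(Y_r)=c_r$. Indeed, $u_j(P_{r+1})\le\eta c_r\le c_{r+1}/a$ and $u_j(Y_{r+1})=c_{r+1}$.
- If $x_j(t)\ge\mu$, then $x_j(P_r)\ge(1+(1-2\eta)^r)/8$ and $x_j(Y_r)\ge(1-(1-2\eta)^r)/8$. These bounds solve the averaging recurrence. The vertex $P_{r+1}$ must choose $j$, because its utility for $j$ is at least $1/8=ac$.

**Output.** The output is $\mathrm{Blend}_{1/2}(P_K,\mathrm{Seed}(k,c))$. Its utility is at least $c/2$ for $k$ and at most $c/(2a)$ for the third party. So it chooses $j$ or $k$, with value at least $c/(2\alpha)\ge\mu$.

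If $x_j(t)=0$, it chooses $k$. If $x_j(t)\ge\mu$, its utility for $j$ is at least $1/16=ac/2$ and its utility for $k$ is $c/2$, so it chooses $j$.

We have $R=O(a^2\log a)$ and $K=O(a\log a)$, and each block has $O(\log a)$ vertices. This proves part 1.

### D.2 Party-specific edges

All neighbor sets not specified here are empty. For $i\ne j$ and $0<\lambda\le1/4$, define $\mathrm{Path}_{j,i}(t,\lambda)$ as follows. Let $L=4a$, $v_0=\mathrm{Seed}(j,4\lambda)$ and $v_{2L}=\mathrm{Null}$. For $0<l<2L$, set

$$N_j(v_l)=\{v_{l-1},v_{l+1}\},\qquad N_i(v_l)=\{t\}.$$

The output is $v_L$.

If $x_i(t)=0$, then $v_1,\dots,v_{2L-1}$ successively have positive utility for $j$ alone. They all choose $j$. Their values decrease linearly along the path, so $x_j(v_L)=2\lambda$.

If $x_i(t)\ge\lambda$, let $l<2L$ be maximal such that $v_0,\dots,v_l$ all choose $j$. Then $x_j(v_l)=4\lambda/(l+1)$. Either $l=0$, or stability at $v_l$ gives $l+1\le4\alpha$. In both cases $v_L$ is cut off from the seed, so $x_j(v_L)=0$.

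Now let $\{i,j,k\}=\{1,2,3\}$ and $\mu=1/(4a^2)$. Put $t_i^0=t_j^0=t$, and define

$$t_j^{r+1}=\mathrm{Path}_{j,i}(t_i^r,2^r\mu),\qquad t_i^{r+1}=\mathrm{Path}_{i,j}(t_j^r,2^r\mu),$$

stopping at the least $R$ with $2^R\mu\ge1/4$. If $x_j(t)\ge\mu$, induction gives $x_j(t_j^r)\ge2^r\mu$ and $x_i(t_i^r)=0$. The symmetric statement holds if $x_i(t)\ge\mu$.

The output $D$ of the gate has $N_j(D)=\{t_j^R\}$ and $N_k(D)=\{\mathrm{Seed}(k,1/(4a))\}$. It always chooses $j$ or $k$, with value at least $\mu$. It chooses $j$ if $x_j(t)\ge\mu$, and it chooses $k$ if $x_i(t)\ge\mu$.

In the cycle $G_{1,3},G_{3,2},G_{2,1}$, the input of each gate chooses one of that gate's parties $i,j$ with value at least $\mu$. The contradiction in the proof of Theorem 5.1 therefore applies. Each gate has $O(\log a)$ paths of length $O(a)$, which proves part 2. □
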